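\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\mpigather}{\texttt{MPI\_Gather}}
\newcommand{\mpigatherv}{\texttt{MPI\_Gatherv}}
\newcommand{\mpiscatterv}{\texttt{MPI\_Scatterv}}
\newcommand{\mpiallreduce}{\texttt{MPI\_Allreduce}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{With Block Sizes Known at the Root, Irregular Gather and Scatter
are Asymptotically as Fast as the Regular Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to $O(\log\log p)$ start-ups, the worst-case cost of
gathering or scattering blocks of different sizes at a given root among $p$
processors. The network is fully connected and 1-ported, with start-up
latency $\alpha$ and cost per unit $\beta$. Communication partners name
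each other, messages carry a constant number of control words, and local
work is not charged. If the root knows the block sizes and every other
processor knows only its own, as in \mpigatherv{} and \mpiscatterv{}, both
operations can be done deterministically in time
$(\log_2p+O(\log\log p))\alpha+\beta M$, where $M$ is the total size of the
non-root blocks. This includes all communication needed to find the
schedule. Equal, non-empty blocks already require $\alpha\log_2p+\beta M$,
so irregularity is asymptotically free. The best previous distributed
algorithms known to us guarantee $3\lceil\log_2p\rceil\alpha+2\beta M$ in
the worst case.

For gather we also show that each bit the root knows about the sizes is
worth one start-up: with $b\leq\log_2p$ bits, the optimal deterministic
worst-case overhead over $\beta M$ is $(2\log_2p-b\pm O(\log\log p))\alpha$.
Shared randomness can replace the root's knowledge, if the blocks may arrive
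in permuted order. The results are asymptotic, and the algorithms are not
intended for present machine sizes.
\end{abstract}

\section{Introduction}

In a gather operation a root processor collects one data block from each
other processor, and in a scatter operation it hands one block to each. When
all blocks have the same size the problem is \emph{regular}, and binomial
trees give logarithmic latency together with full use of the bandwidth of the
root. In the \emph{irregular} problem the sizes differ. A good schedule then
depends on all the sizes, while a non-root processor knows only its own. It
appears that the processors must first communicate to agree on a schedule,
and only then move the data. We show that this extra cost can be avoided
almost entirely.

MPI~\cite{MPI} offers both variants, and for the irregular ones it requires
the root to supply all block sizes. Algorithms for the regular problems are
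surveyed by Chan \textit{et al.}~\cite{Chan}. For the irregular problems,
Bhatt \textit{et al.}~\cite{Bhatt} compute schedules for given tree networks
from full knowledge of the input. Tr\"aff~\cite{Traff04} and Dichev
\textit{et al.}~\cite{Dichev} build trees from the sizes known at the root.
The closest work, and our starting point, is the distributed construction of
Tr\"aff~\cite{Traff17}. It joins adjacent subtrees so that the one that
finishes first sends to the other, and takes time
$3\lceil\log_2p\rceil\alpha+\beta M$ if the algorithm may choose the root. Two
thirds of the start-ups go into building the tree. A given root may also have
to wait, for an additional time of up to $\beta M$. That paper further
proposes a performance guideline: an irregular gather should cost no more
than a small allreduce followed by a regular gather with all blocks padded to
the largest size. Tr\"aff later showed that, off-line, optimal rank-ordered
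trees can be found in polynomial time, whereas the problem for unrestricted
trees is NP-complete~\cite{Traff19}. Recent optimality results for
collectives on general networks~\cite{Yang} concern bandwidth and set the
latency to zero.

We use the linear cost model of~\cite{Traff17}, with the following
conventions. The network is fully connected, 1-ported and bidirectional. All
processors start at time $0$ and know $p\geq4$, the root $r$, and
$\alpha,\beta>0$. Processor $i$ knows the size $m_i\geq0$ of its block, and
$M=\sum_{i\neq r}m_i$. A processor executes a sequence of blocking
\emph{calls}. A call starts when two processors have named each other, and
lets each send one message to the other. There are no wildcard receives and
no time-outs. A message has a header of $O(1)$ words, each large enough for a
rank or a sum of block sizes, and a payload, whose length the receiver need
not know in advance. A call with $m$ units of payload in total lasts
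$\alpha+\beta m$. (Our lower bounds also hold if only the longer of the two
messages is charged.) Data can be copied, cut and concatenated, but are
otherwise opaque, and travel only as payload. Local computation and copying
are not charged. The running time is the time at which the last processor
terminates.

Our main result (Theorems~\ref{thm:gather} and~\ref{thm:scatter}) is that, if
the root knows the sizes, both irregular problems can be solved
deterministically in time
\[
(\log_2p+O(\log\log p))\,\alpha+\beta M .
\]
Regular problems with non-empty blocks need $\alpha\log_2p+\beta M$, so
neither leading coefficient can be improved. Asymptotically, the guideline
thus holds with neither the allreduce nor the padding.

The algorithms of~\cite{Traff17} make no use of the sizes at the root. For
deterministic gather we show that this information is necessary for the bound
above, and how much of it is needed. If the root has $b\leq\log_2p$ bits of
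information on the sizes, the optimal worst-case overhead is
$2\log_2p-b\pm O(\log\log p)$ start-ups (Theorem~\ref{thm:advice}). With a
shared random permutation, a root that knows nothing achieves
$\log_2p+O(\log\log p)$ with high probability, but receives the blocks in
permuted order (Theorem~\ref{thm:random}).

The idea is that planning costs nothing while the root is busy receiving. The
root therefore only has to get hold of enough data to occupy it for a
polylogarithmic number of start-up times. Roughly, if some range of $2^h$
processors has that much data, the data can be made available after $h$
rounds. If no shorter range has, the input splits into about $p/2^h$ parts,
which the root can collect in $\log_2p-h$ messages of doubling size. The two
costs add up to $\log_2p$ for every $h$. Most of the work lies in spending
only one round per level, although nobody but the root knows which range will
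be used.

\section{Problem and gather algorithm}
\label{sec:gather}

We measure time in multiples of $\alpha$. The \emph{weight} of $m$ data units
is $\beta m/\alpha$, so a call with payload of weight $x$ lasts $1+x$. We
write $w(S)$ for the weight of the blocks of a set $S$ of processors, and
$W=\beta M/\alpha$. Weights are communicated as integer sizes. Logarithms are
binary, and
\[
L=\lceil\log p\rceil,\quad \ell=\lceil\log L\rceil,\quad \theta=1/L,\quad
\sigma=L^3,\quad \kappa=L^5,\quad g=40\kappa .
\]
For $p$ below any fixed constant the root can call all processors directly,
so in the upper bounds we assume that $p$ is sufficiently large. Which calls
a processor makes will not depend on timing. To bound the running time, and
to exclude deadlock, it is therefore enough to give a timetable in which each
processor makes its calls in program order. A \emph{segment} is the
concatenation of the blocks of a range of consecutive non-root processors.

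The basic tool is a way of moving a moderate number of items without wasting
bandwidth. A \emph{bundle} is a sequence of data items together with a
\emph{control tree}. Each item belongs to a different processor, its
\emph{holder}, which knows its size. The control tree has the items as its
leaves, in order. It has depth $O(\ell)$ and at most two children per node.
Each node is hosted by a processor, a leaf by its holder, and the host of the
top node is the \emph{leader}. We require that the hosts can perform a
\emph{sweep}, that is, an upward or downward pass with $O(1)$ words per edge,
in time $O(\ell)$. For example, $L^{O(1)}$ holders that know each other form
a bundle: take a balanced tree and let each node be hosted by its leftmost
holder, so that a sweep runs along a binomial tree.

\begin{lemma}
\label{lem:bundle}
Let $z$ be a processor outside a bundle of weight $w$, and let $z$ and the
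leader know each other. If $z$ and the processors of the bundle have no other
work from time $t$ on, then $z$ can receive all items by time $t+w+O(\ell)$.
If instead $z$ has the concatenated items, it can deliver them to their
holders in the same time. Each payload consists of consecutive items.
\end{lemma}

\begin{proof}
At each inner node, call the child of larger weight \emph{heavy}. Ties go to
the left, and an only child is heavy. Let $c(x)$ be the holder reached from
node $x$ by following heavy children. The \emph{collector} of $x$ is $z$ if
$x$ lies on the heavy path starting at the top, and $c(x)$ otherwise. The
holder at the end of that path sends its item to $z$. At every node with two
children, the collector of the non-heavy child sends all its items to the
collector of the heavy child. These transmissions form a \emph{data tree}
rooted at $z$, in which siblings are ordered from the bottom of the control
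tree upwards.

Two sweeps tell each holder its \emph{entry}: its parent, first and last
child, and adjacent siblings in the data tree. In the upward sweep, node $x$
reports its weight, $c(x)$, and the lowest and highest sender attached to its
heavy path at or below $x$. In the downward sweep, $x$ is told its collector,
the entry of $c(x)$, and the lowest sender attached to its heavy path above
$x$. With the reports of its children, it can compute the same information
for each child. The leader tells $z$ its first and last child. We precede
each transmission by a call in which the child gives the parent the size and
position of its data and the names of its adjacent siblings. A parent can
thus go through its children in either direction.

Let the sweeps end at $t'=t+O(\ell)$. We claim that the collector of a node
of height $j$ and weight $x$ has all its items by time $t'+2(j+1)+x$. This is
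clear for leaves, and nodes with one child need no transmission. If the
children have weights $x_1\geq x_2$, both are complete by time $t'+2j+x_1$,
and the transmission takes $2+x_2$. This proves the claim. For delivery, run
the transmissions in reverse order and direction, again each preceded by its
control call.
\end{proof}

We say that $z$ \emph{serves} the bundle. The merging rule is essentially
that of~\cite{Traff17,Traff19}. The waiting time for a prescribed destination
disappears because $z$ takes over the heavy path, in the sense
of~\cite{SleatorTarjan}.

We now divide the input into bundles. Cut the non-root processors, in rank
order, into \emph{clusters} $C_0,\ldots,C_{N-1}$, with $g\leq|C_0|<2g$ and
$|C_v|=g$ for $v\geq1$. Arrange $1,\ldots,N-1$ in a fixed binary search tree
of height $H<L$ in which all depths less than $H$ are full. We call its root
the \emph{top}. The \emph{level} of node $v$ is $h(v)=H-\mathrm{depth}(v)$.
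Its \emph{range} $R(v)$ is the union of the clusters in its subtree.

A node $v$ other than the top is \emph{light} if $w(R(v))\leq\theta$. All
other nodes are \emph{marked}. Let $K(v)$ be the number of marked nodes in
the subtree of $v$. A marked node is \emph{large} if it is the top or
$K(v)>\kappa$, and \emph{small} otherwise. Ancestors of marked nodes are
marked, and ancestors of large nodes are large. Throughout, $n$ is the number
of large nodes.

\begin{lemma}
\label{lem:count}
Apart from the top, at most $L^2x$ marked nodes and at most $x/L^2$ large
nodes have their range inside a given set of processors of weight $x$. The
range of a large node other than the top has weight at least $\sigma$.
\end{lemma}

\begin{proof}
There are at most $L$ depths, and ranges of the same depth are disjoint. This
gives at most $Lx/\theta=L^2x$ marked nodes. Hence a large node other than
the top has a range of weight at least $\kappa/L^2=\sigma$, and at most
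$Lx/\sigma=x/L^2$ such ranges lie in the set.
\end{proof}

For marked $v$, let $E(v)$ be the union of $C_v$ and the ranges of the light
children of $v$. A large node $v$ \emph{owns} the set $E(v)$, and the set
$R(u)$ for each small child $u$. The at most $3n$ owned sets are ranges of
consecutive processors, and they partition $C_1\cup\cdots\cup C_{N-1}$. The
next lemma turns them into bundles, and we already call them so.

The \emph{record} of $v$ consists of $w(R(v))$ and $K(v)$. For large $v$ it
also contains a deepest large node of the subtree, the number of bundles
owned in the subtree, and the weights, leaders and owners of the three
heaviest of these (all, if there are fewer). Ties are broken to the left. The
\emph{file} of $v$ consists of $w(C_v)$ and the records of the children of
$v$. It has $O(1)$ words and determines the record of $v$.

Some processors have fixed, distinct roles. The first member of each cluster
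is its \emph{clerk} and the last its \emph{runner}. Each $C_v$ with $v\geq1$
has $\kappa$ \emph{agents}. Cluster $C_0$ has a \emph{dispatcher}, a
\emph{messenger} and $2L$ \emph{assemblers}. The leader of a bundle $E(v)$
will be the clerk of $v$, and that of a bundle $R(u)$ the first agent of $u$.

\begin{lemma}
\label{lem:prepare}
There is a preparation, involving only $C_1,\ldots,C_{N-1}$ and runner $0$,
such that for every large node $v$ the following holds by time
$h(v)+O(\ell)$. The clerk of $v$ knows the file of $v$. Each set owned by $v$
has become a bundle whose items are adjacent segments, present at their
holders. The processors of these sets have finished their part of the
preparation.
\end{lemma}

\begin{proof}
Each $C_v$, $v\geq1$, first computes its weight and makes it known to its
members. If the weight is at most $\theta$ the cluster is \emph{thin}, and it
gathers a copy of its blocks at its runner. Binomial trees do this in time
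$O(\ell)$.

\emph{Matches.} Let $a+1$ be the least node in the subtree of $v$. The
\emph{match} at $v$ is a single call between runners $a$ and $v$. The
invariant is that after it, runner $a$ has the record of $v$ and, if $v$ is
light, a copy of the data of $R(v)$. Before the match, runner $a$ therefore
has this information for the left child of $v$, and runner $v$ for the right
child. A missing child counts as light and empty. Runner $a$ sends what it
has for the left child. Runner $v$ sends $w(C_v)$ and the record of the right
child. If $C_v$ and the right range together have weight at most $\theta$, it
also sends their data. Both now know the file of $v$, and the invariant
holds. Runner $a$ goes directly to the match at the parent of $v$, if there
is one, while runner $v$ has no further matches. A match lasts at most
$1+2\theta$ and waits only for the matches at the children. It thus ends by
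time $O(\ell)+(h(v)+1)(1+2\theta)=h(v)+O(\ell)$.

\emph{Announcements.} Runner $v$ broadcasts the file of $v$ in $C_v$. If $v$
is marked, the runner gives the data of a light left child to the clerk, and
keeps those of a light right child. Together with their own blocks, the
members of $C_v$ now hold $E(v)$ as $g$ adjacent segments. Next, the runner
sends the file to the clerks of the children of $v$, which broadcast it in
their clusters. The first broadcast in a cluster waits only for the match at
its own node. The second waits only for first broadcasts at this node and
its neighbors, and for $O(1)$ further calls. So there is a $B=O(\ell)$ such
that, for all $v$, the members of $C_v$ have finished these steps by time
$h(v)+B$. They then know the files of $v$ and of its parent, if any.

\emph{Relay.} For small $v$ and $i\leq K(v)$, agent $i$ of $v$ is in charge
of the $i$th marked node $x$, from the left, in the subtree of $v$. It does
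the following.
\begin{enumerate}
\item Unless $x=v$, it receives the name $x$ from the agent in charge of $x$
at a child of $v$.
\item If the parent of $v$ is small, it passes the name to the agent in
charge of $x$ there.
\item It calls the clerk of $x$, and either names this next agent or says
that there is none.
\end{enumerate}
The partners in steps 1 and 2 follow from the values of $K$ in the two files.
The clerk of a small node $x$ starts with the agent in charge of $x$ in its
own cluster, and so always knows which agent to call next. Relays for
different $x$ use disjoint sets of processors. An agent at level $j$ can
start its three calls at times $j+B$, $j+B+1$ and $j+B+2$, and this gives the
clerk one call per time unit. All relays in the subtree of a small child of a
large node $v$ thus end by time $h(v)+B+2$.

\emph{Control trees.} For each marked $x$, put a balanced tree over the
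members of $C_x$, with its top hosted by the clerk. For large $x$ this is the
control tree of $E(x)$. For a small child $u$ of a large node, put a balanced
tree over the first $K(u)$ agents of $u$. Below each of these agents attach
the tree of the node it is in charge of. The agent and the clerk of that node
know each other from the relay. An upward sweep runs first inside the
clusters, then from clerks to agents, and then among the agents. A downward
sweep does the reverse. Each stage takes time $O(\ell)$.
\end{proof}

The relay is what makes a set $R(u)$ usable. Its marked nodes can be spread
over $\Theta(\log p)$ levels of the search tree, yet they end up in a control
tree of depth $O(\log\log p)$, at a cost of one round per level.

The root cannot afford to serve all bundles itself. Fix a large node $v^*$
without large children. The bundles owned by $v^*$, which make up $R(v^*)$,
and the three heaviest bundles are \emph{special}. There are at most six of
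them. Let $P_0$ be their total weight. The other bundles are \emph{ordinary},
and are divided from left to right into \emph{groups} $G_1,\ldots,G_q$. Group
$G_i$ starts at the first ordinary bundle not yet used. It is the longest run
of adjacent ordinary bundles from there with weight at most
$(1-\theta)P_{i-1}$, and we set $P_i=P_{i-1}+w(G_i)$.

The bundles can be listed from left to right by a \emph{traversal} of the
large nodes. On entering $v$ it reads the file of $v$. It then treats the
left child, lists $E(v)$, and treats the right child. To treat a child is to
enter it if it is large, and to list its range if it is small.

\begin{lemma}
\label{lem:groups}
Suppose that $v^*$ is not the top. Then $P_0\geq\sigma$, the groups are
well defined, and $q\leq\log n+O(1)\leq 2L$. When the traversal lists the
bundle after $G_i$, or ends if there is none, it has entered at most
$3P_{i-1}/L^2$ nodes.
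\end{lemma}

\begin{proof}
Lemma~\ref{lem:count} gives $P_0\geq\sigma$. Assume that ordinary bundles
exist, and let $\mu$ be their largest weight. Then $P_0\geq3\mu$, so every
group contains a bundle. At most seven groups end at a special bundle or at
the right end. Every other group satisfies $P_i>(2-\theta)P_{i-1}-\mu$, and
therefore
\[
P_i-2\mu\geq(2-\theta)(P_{i-1}-2\mu).
\]
We have $P_0-2\mu\geq P_0/3$. No bundle is heavier than $P_0$, so
$P_q\leq3nP_0$. Hence $(2-\theta)^{q-7}\leq9n$. Since
$\log(2-\theta)\geq1-1/L$ and $\log n\leq L$, this gives $q\leq\log n+O(1)$.

At the moment in question, an entered node either lies on the current path
from the top, or has its range inside the bundles up to the end of $G_i$.
These have weight at most $P_i\leq2P_{i-1}$. By Lemma~\ref{lem:count}, at
most $L+2P_{i-1}/L^2\leq3P_{i-1}/L^2$ nodes have been entered.
\end{proof}

\begin{lemma}
\label{lem:hint}
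If the dispatcher is told the name of a large node $u$ by time
$h(u)+O(\ell)$, the gather problem can be solved in time
$W+h(u)+\log n+O(\ell)$. The root needs no knowledge of the sizes for this,
and every payload is a segment.
\end{lemma}

\begin{proof}
After the preparation, the clerk of each large node waits until the
dispatcher \emph{fetches} its file. Each leader then waits until the
dispatcher \emph{releases} its bundle by naming the processor that will serve
it. The dispatcher fetches each file once, when first needed, and always
before releasing a bundle owned by that node. It proceeds in three steps.
\begin{enumerate}
\item It fetches the file of $u$, and lets $v^*$ be the deepest large node in
the record of $u$. It tells the root the leaders of the bundles of $v^*$, and
releases these bundles to the root.
\item It fetches the file of the top, and releases the remaining special
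bundles to the root. It broadcasts in $C_0$ their leaders, and whether
ordinary bundles exist. The messenger passes this on to the root.
\item If ordinary bundles exist, it performs the traversal. Each bundle of
$G_i$ is released to assembler $i$, and its leader is told the leader of the
preceding bundle of the group, if any. When $G_i$ is complete, assembler $i$
is told the leader of its last bundle, and whether $i=q$. Finally the unused
assemblers are dismissed.
\end{enumerate}
Assembler $i$ serves the bundles of $G_i$ from right to left, learning each
leader from the one before, and sends $G_i$ to the root in one message. The
root serves the bundles of $v^*$, calls the messenger, and serves the other
special bundles. It then receives $G_1,\ldots,G_q$, and finally serves $C_0$
as a bundle. Headers state the first rank of each segment, so the root can
put the segments in order.

If $n=1$, then $u$ is the top and all bundles are special.
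Lemmas~\ref{lem:bundle} and~\ref{lem:prepare} give time $W+H+O(\ell)$, as
claimed. Let $n>1$, so that $v^*$ is not the top. Step 1 ends by time
$h(u)+O(\ell)$, and the messenger is ready by time $O(L)$. The root cannot
finish the bundles of $v^*$ before time $\sigma$, so it does not wait for the
messenger. It thus has all special bundles by time $P_0+h(u)+O(\ell)$.

From time $O(L)$ on, every partner of the dispatcher in step 3 is already
waiting for it. Each entered node costs $O(1)$ calls. By
Lemma~\ref{lem:groups}, and since $P_{i-1}\geq L^3$, assembler $i$ can start
by time $O(P_{i-1}/L^2)$ and has $O(P_{i-1}/L^2)$ bundles to serve. By
Lemma~\ref{lem:bundle} it has all of $G_i$ by time
\begin{equation}
\label{eq:slack}
(1-1/L)P_{i-1}+O(\ell P_{i-1}/L^2)\leq P_{i-1}.
\end{equation}
The root receives data of weight $P_{i-1}$ before it asks for $G_i$, so it
cannot ask earlier than this. It therefore never waits for a group, and has
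all groups by time $P_q+q+h(u)+O(\ell)$. By then the dispatcher and all other
members of $C_0$ have finished their duties. Serving $C_0$ adds
$w(C_0)+O(\ell)$, and $P_q+w(C_0)=W$.
\end{proof}

\begin{theorem}
\label{thm:gather}
If the root knows the block sizes, the irregular gather problem can be solved
deterministically, for any given root, in time
$(\log_2p+O(\log\log p))\alpha+\beta M$. Every payload consists of whole
blocks of consecutive non-root processors, in rank order.
\end{theorem}

\begin{proof}
The root computes a deepest large node $u$ and sends its name to the
dispatcher. If $u$ has depth $\delta$, then $h(u)=H-\delta$ and
$n<2^{\delta+1}$. So $h(u)+\log n<H+1$, and Lemma~\ref{lem:hint} applies.
\end{proof}

\section{The scatter algorithm}

The gather algorithm cannot simply be run backwards, because its matches move
data while the schedule is still being discovered. We distinguish two cases.
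The input is \emph{sparse} if at most $8\kappa$ nodes are marked, and
\emph{dense} otherwise. The root knows the case from the outset. The other
processors start in the same way in both.

The \emph{thin string} is the concatenation of the blocks of all thin
clusters $C_v$, $v\geq1$. Let $s=\lfloor\theta\alpha/\beta\rfloor$ be the
largest size of weight at most $\theta$. A thin cluster belongs either to a
marked node or to the range of a light child of a marked node. For a sparse
input the thin string thus has at most $24\kappa s$ units. We cut it from the
left into $24\kappa$ \emph{pieces} of $s$ units, the last ones being shorter
or empty. The data of a thin cluster meet at most two pieces. Let $\Lambda$
be the weight of the thin string for a sparse input. For a dense input, let
$\Lambda=0$ and let all pieces be empty.

Each cluster now has $24\kappa$ \emph{lane processors}. Each $C_v$, $v\geq1$,
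also has a \emph{counter}, and $8\kappa$ agents instead of $\kappa$. As
$g=40\kappa$, all roles can be kept distinct. Running concurrent broadcasts
over corresponding members of clusters is a known technique; see, for
example,~\cite{TraffLanes}.

At the start, each $C_v$, $v\geq1$, computes its weight. The root broadcasts
in $C_0$ the case, together with the length of the thin string (sparse case)
or the number $q$ of groups (dense case). Here $v^*$ is the deepest large
node in the record of the top. Then three activities run side by side, on
disjoint sets of processors.
\begin{enumerate}
\item The root delivers piece $i$ to lane processor $i$ of $C_0$, for all
$i$, by Lemma~\ref{lem:bundle}. That processor broadcasts the piece and the
case to lane processor $i$ of every cluster, along a binomial tree. Each of
the $\lceil\log N\rceil$ rounds lasts at most $1+\theta$.
\item The counters compute the position of each thin cluster in the thin
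string. This prefix sum takes $\log N+O(1)$ rounds: pair some adjacent
counters so that a power of two remains, use the standard hypercube
algorithm, and inform the paired counters.
\item The runners, clerks and agents perform the preparation of
Lemma~\ref{lem:prepare} among themselves, without payloads and with $8\kappa$
in place of $\kappa$.
\end{enumerate}
Afterwards each $C_v$, $v\geq1$, shares the case, its position and its file
among its members. All this is finished by time $\Lambda+\log p+O(\ell)$.

\begin{lemma}
\label{lem:sparse}
A sparse input can be scattered in time $W+\log p+O(\ell)$.
\end{lemma}

\begin{proof}
In each thin cluster, at most two lane processors give the data of the
cluster to the clerk. The clerk scatters them along the binomial tree used to
compute the weight of the cluster, in which the subtree sizes are known. This
takes time $O(\ell)$, and these blocks count as empty from now on. All
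remaining blocks belong to $C_0$ or to clusters of marked nodes. With the
threshold $8\kappa$, the top is the only large node. The root thus serves at
most three bundles and $C_0$. It can compute their leaders, so the dispatcher
is not needed. By Lemma~\ref{lem:bundle} this takes a further
$W-\Lambda+O(\ell)$.
\end{proof}

\begin{lemma}
\label{lem:dense}
A dense input can be scattered in time $W+\log p+O(\ell)$.
\end{lemma}

\begin{proof}
On learning that the input is dense, the processors repeat the preparation,
without payloads and with the original threshold $\kappa$. The clerks then
make one pass down the search tree. It tells the cluster of each light node
the highest light node $y$ at or above it, and the position of its data
within those of $R(y)$. These follow from the files. All this ends by time
$O(L)$. The dispatcher fetches files and releases bundles as in
Lemma~\ref{lem:hint}, with the top as $u$, but makes no other calls. Some
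child of the top is large, so $v^*$ is not the top.

When a bundle has been served, the data of each light child $y$ of a marked
node in it are at the clerk or runner of that node. This processor broadcasts
them along a binomial tree to the clerks of the fewer than $2^{h(y)+1}$
clusters of $R(y)$. Each clerk scatters the part for its own cluster. The
data have weight at most $\theta$, so this \emph{final step} takes time
$h(y)+O(\ell)$.

The root does not wait for any of the preparations. From time $O(\ell)$ on it
sends $G_q,\ldots,G_1$ to their assemblers, which are listening since they
know $q$. The header of $G_i$ names the leader of its last bundle. The root
then serves the special bundles, those of $v^*$ last, and finally $C_0$.

We first show that the special bundles are released in time. They contain the
clusters of at most $6\kappa$ marked nodes. Any other marked node whose range
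meets a special bundle lies on the path from the top to its owner, and there
are at most $6L$ such nodes. So at least $2\kappa-6L\geq\kappa$ marked nodes,
none of them the top, have their range inside the ordinary bundles. By
Lemma~\ref{lem:count}, the groups have total weight at least $\sigma$.
Sending them keeps the root busy beyond the time $O(L)$ by which the special
bundles can be served.

Suppose that assembler $i$ has received $G_i$ at time $t_i$. The estimate
behind~(\ref{eq:slack}) shows that $G_i$ has been served by time
$t_i+P_{i-1}$. This includes the final steps, whose cost $O(L)$ is absorbed
by the error term. After $t_i$ the root still has to send groups and special
bundles of weight $P_{i-1}$. So all groups are finished, and the members of
$C_0$ are free, when the root turns to $C_0$. The root therefore terminates
by time $W+q+O(\ell)$.

The final steps for special bundles not owned by $v^*$ end while the root
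sends $R(v^*)$, which has weight at least $\sigma$. Those inside $R(v^*)$ add
at most $h(v^*)+O(\ell)$. Since $v^*$ is a deepest large node,
Lemma~\ref{lem:groups} gives $q+h(v^*)\leq H+O(1)$.
\end{proof}

The two lemmas prove the following.

\begin{theorem}
\label{thm:scatter}
If the root knows the block sizes, the irregular scatter problem can be
solved deterministically, for any given root, in time
$(\log_2p+O(\log\log p))\alpha+\beta M$.
\end{theorem}

Unlike the gather algorithm, this algorithm may cut blocks of weight at most
$\theta$, and it sends many copies of such blocks. On sparse inputs its
payloads need not be segments.

\section{A performance guideline without padding}

Self-consistent performance guidelines~\cite{Guidelines} bound the cost of an
operation by that of an emulation with other operations. The padding
guideline of~\cite{Traff17} reads
\[
\mpigatherv(m)\preceq\mpiallreduce(1)+\mpigather(m'),
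\]
where $m=\sum_im_i$ and $m'=p\max_im_i$. To compare our algorithms with every
possible implementation of the regular operations, we need that the usual
latency and bandwidth bounds add up. This is folklore for trees, and we
include a proof for arbitrary schedules.

\begin{lemma}
\label{lem:regular}
Every schedule for a regular gather or scatter problem with non-empty blocks
takes time at least $\alpha\log_2p+\beta M$.
\end{lemma}

\begin{proof}
Consider gather with blocks of weight $w$, and let $f(x)=\log x+(x-1)w$. We
claim that a processor cannot have seen distinct data of weight $xw$, its own
block included, before time $f(x)$. Initially $x=1$ and $f(1)=0$. Suppose a
processor that has seen $x_1w$ receives new data of weight $yw$ from one that
has seen $x_2w$, and let $x=\max(x_1,x_2)$. Then $y\leq x$, and by induction
the call ends no earlier than
\[
f(x)+1+yw=\log(2x)+(x+y-1)w\geq f(x_1+y).
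\]
The root thus needs time $f(p)=\log p+W$. For scatter, follow each data unit
along one chain of calls from the root to its owner. Reversing time and
direction gives a gather schedule that is no longer.
\end{proof}

\begin{corollary}
Let $M>0$, and let $T$ be the optimal time for the regular gather (scatter)
problem with block size $\lceil M/(p-1)\rceil$. If the root knows the sizes,
every irregular gather (scatter) problem with total non-root size $M$ can be
solved in time
\[
T+O(\alpha\log\log p)=\Bigl(1+O\Bigl(\frac{\log\log p}{\log p}\Bigr)\Bigr)T .
\]
\end{corollary}

In our model, the largest block in the guideline can thus be replaced by the
average block. The allreduce, which needs $\log_2p$ start-ups, can be
replaced by $O(\log\log p)$ start-ups.

\section{Gather with less information at the root}

Theorem~\ref{thm:gather} uses the sizes at the root only to name one node of
the search tree. We measure such knowledge as \emph{advice}~\cite{FIP}. In an
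algorithm with $b$ bits of advice, the root starts with its own block and a
string of $b$ bits. The designer of the algorithm may choose this string as
any function of all the block sizes. The other processors get no advice.

The first lemma is a sensitivity argument of the kind used for
exclusive-write PRAMs~\cite{CDR}. It must account for processors that the
root waits for in vain, since these could answer earlier on another input.

\begin{lemma}
\label{lem:blind}
Fix a deterministic gather algorithm, an advice string and an integer
$t\geq0$. There is a set of at most $2^t$ processors, containing the root,
with the following property. In every run with this advice in which these
processors have empty blocks, no call of the root that starts before time $t$
carries payload.
\end{lemma}

\begin{proof}
The \emph{reference run} has the given advice and all blocks empty. The
advice need not be correct for this input, so processors may block or stop
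early. Let $A(x,j)$ be the list of the calls of processor $x$ that start
before time $j$, with their partners, times and contents. We construct sets
$\Gamma(x,j)$ that contain $x$ and have size at most $2^j$, such that
$A(x,j)$ is as in the reference run whenever all blocks in $\Gamma(x,j)$ are
empty. Start with $\Gamma(x,0)=\{x\}$.

The input of $x$ and $A(x,j)$ determine which processor $y$ it names next,
when it does so, and what it will send. Calls last at least $1$, so a
processor starts at most one call in $[j,j+1)$. Hence $x$ starts a call in
this interval exactly if $y$ names $x$ next after $A(y,j)$ and both are ready
before time $j+1$. So $A(x,j+1)$ is determined by $A(x,j)$, $A(y,j)$ and the
inputs of $x$ and $y$. Put $\Gamma(x,j+1)=\Gamma(x,j)\cup\Gamma(y,j)$, with
$y$ taken from the reference run. If $x$ names nobody, keep $\Gamma(x,j)$.
The reference run has no payload, so $\Gamma(r,t)$ is the required set.
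\end{proof}

\begin{lemma}
\label{lem:double}
Let $k$ non-root processors have blocks of weight $w>0$, and let all other
blocks be empty. In any gather schedule of length at most $W+w$, the root
receives payload in at least $\log k-1$ calls.
\end{lemma}

\begin{proof}
Let $x_i$ be the weight of the distinct data received in the first $i$ such
calls, and let the $i$th start at time $t_i$. The root then still has to
receive weight $W-x_{i-1}$, so $t_i\leq x_{i-1}+w$. Its partner has its own
block, and has received weight at most $t_i$. Hence $x_i\leq2x_{i-1}+2w$, and
$x_i\leq(2^i-1)2w$. Reaching $kw$ requires $2^i\geq k/2$.
\end{proof}

\begin{theorem}
\label{thm:advice}
Let $b$ be an integer with $0\leq b\leq\log_2p$. With $b$ bits of advice, the
irregular gather problem can be solved deterministically in time
$(2\log_2p-b+O(\log\log p))\alpha+\beta M$. Every deterministic algorithm
with $b$ bits of advice takes time at least $(2\log_2p-b-4)\alpha+\beta M$ on
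some input, even if headers may be arbitrarily long.
\end{theorem}

\begin{proof}
With $b$ bits one can name any node of depth at most $d=\max(b-1,0)$. Take a
deepest large node, of depth $\delta$, and let the advice be the node $u$ of
depth $\min(d,\delta)$ on the path to it. Then
\[
h(u)+\log n\leq H-\min(d,\delta)+\delta+1\leq2\log p-b+2,
\]
and Lemma~\ref{lem:hint} gives the upper bound.

For the lower bound let $t=\lfloor\log p\rfloor-b-1$. If $t<0$,
Lemma~\ref{lem:regular} suffices. Otherwise, take the union of the sets of
Lemma~\ref{lem:blind} over all $2^b$ advice strings. It has at most $p/2$
members. Give these empty blocks, and give the other $k\geq p/2$ processors
blocks of a common weight $w\geq2\log p$. Whatever the advice for this input
is, no call that brings payload to the root starts before time $t$. If the
running time exceeds $W+w$ we are done. If not, Lemma~\ref{lem:double} shows
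that it is at least $t+(\log p-2)+W\geq W+2\log p-b-4$.
\end{proof}

The lower bound hides the data from the places where the root looks first.
Randomization prevents this.

\begin{theorem}
\label{thm:random}
Suppose that the processors share a uniformly random permutation of the
non-root processors, independent of the block sizes. Without any advice, the
root can gather the blocks, concatenated in the permuted order, in time
$(\log_2p+O(\log\log p))\alpha+\beta M$. For every input this bound holds
with probability at least $1-1/p$, and in expectation.
\end{theorem}

\begin{proof}
Number the processors by the permutation. Runner $0$ plays the matches on the
leftmost path of the search tree, from the bottom up. Let $u$ be the first
large node it meets. It tells $u$ to the dispatcher, which delays later
matches by at most one time unit. By Lemma~\ref{lem:hint} it remains to show
that $h(u)+\log n\leq H+O(\ell)$ with probability at least $1-1/p$. The
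expectation then follows, because always $h(u)+\log n\leq2H+1$.

Give a non-root processor with a block of weight $w$ the score
$\min(w/\sigma,1)$. Let $Z$ be the total score and $Z(v)$ that of $R(v)$.
Large nodes other than the top have $Z(v)\geq1$ by Lemma~\ref{lem:count}, so
$n\leq1+LZ$. Conversely, a light node has $Z(v)<1$, and the range of a marked
node $v$ consists of $K(v)$ sets $E(x)$, each of score at most $g+1$. So $v$
is large whenever $Z(v)>D$, where $D=(g+1)\kappa$. Note that
$\log D=O(\ell)$.

For $1\leq j\leq H$, the range of the leftmost node $v_j$ of level $j$ is a
uniformly random set of fixed size. It has at least $g2^{j-1}$ of the fewer
than $g2^{H+2}$ non-root processors. The mean of $Z(v_j)$ is therefore at
least $2^{j-H-3}Z$. Let $j$ be the least level in $\{1,\ldots,H\}$ with
$2^{j-H-3}Z\geq4D$. If there is none, then $Z<32D$ and $\log n=O(\ell)$, and
we are done.

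Chernoff bounds for sums of values in $[0,1]$ remain valid for sampling
without replacement~\cite[Theorem~4]{Hoeffding}. So $Z(v_j)\leq D$ has
probability at most $e^{-D/2}\leq1/p$, and otherwise $h(u)\leq j$. If $j=1$,
then $j+\log n\leq H+2$. If $j>1$, minimality gives $2^jZ<2^{H+6}D$, and
hence $2^jn\leq2^H(1+64LD)$. In both cases $j+\log n\leq H+O(\ell)$.
\end{proof}

The root can restore rank order if the blocks are self-delimiting. If the
sizes are themselves independent and identically distributed, as in the
\textbf{Random} and \textbf{Spikes} benchmarks of~\cite{Traff17}, permuting
them does not change their distribution. The same bound then holds without
the permutation, with probability taken over the input, and the blocks arrive
as rank-ordered segments.

\section{Conclusion}

In the 1-ported linear cost model, and with the information that the MPI
interface provides, irregular gather and scatter cost only $O(\log\log p)$
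start-ups more than the best regular algorithms for the same amount of data.
For deterministic gather, $\log_2p-O(\log\log p)$ bits at the root are
necessary for this, and $\log_2p$ bits are sufficient.

These are asymptotic results. We have not optimized the parameters: with
clusters of $40L^5$ processors the construction needs more than $10^9$
processors, and smaller systems are covered only through the constant in the
$O$-term. We have not implemented the algorithms. It remains open whether the
additive term can be made constant, and whether Theorem~\ref{thm:random}
holds with private random bits only. The lower bound of
Theorem~\ref{thm:advice} relies on partners naming each other, and says
nothing about algorithms that use wildcard receives.

\end{document}
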